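# The Complexity of a Mixed Integer Linear Programme with Prescribed Row Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We fix a finite set of permitted coefficient rows and consider the feasibility of a Mixed Integer Linear Programme (MILP) built from them. Right-hand sides and bounds are arbitrary, and a variable may be repeated in a row. For every such set we show that the problem is either solvable in polynomial time or NP-complete, and we give the criterion. It is the same for pure and mixed models. Up to a change of sign there are four polynomial cases. One is reduced to mean-payoff games, and relies on the recent polynomial algorithm for those games. Another relies on Baker's theorem on linear forms in logarithms. In three of the cases the algorithms remain polynomial when the coefficients are part of the input.

## 1 Introduction

A Linear Programme (LP) can be solved in polynomial time whatever its coefficients. For a MILP the coefficients matter. Williams [19] seeks the solution of a MILP over a cone as a function of them. He transforms the matrix so that each constraint has a single positive coefficient. He then projects out the variables, each integer variable leaving a correction term and a congruence. The outcome is a finite disjunction, which may be exponentially large. The sign pattern alone does not make the problem easy, since essentially the same normal form is used by Farrell and Levine [9] to prove NP-hardness.

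We ask which coefficients do make it easy. We answer this, for any number of constraints, whenever the restriction is a finite list of permitted rows.

A *row type* is a vector $a=(a_1,\dots,a_k)$ of non-zero integers with $k\ge2$. Positive multiples of a type are regarded as the same type. For a fixed finite set $F$ of types we consider:

$$\mathbf{M1}(F):\quad\text{Find } x_1,\dots,x_n$$

subject to a list of constraints

$$a_1x_{j_1}+\dots+a_kx_{j_k}\ge b,\qquad a\in F,$$

$$l_j\le x_j\le u_j,\qquad x_j\in\mathbb Z\ \ (j\in J_1),\qquad x_j\in\mathbb R\ \ (j\in J_2).$$

The indices in a constraint need not be distinct. Right-hand sides and bounds are rationals written in binary, and bounds may be absent. The model is *pure* if $J_2$ is empty.

A type is *Leontief* (or Horn) if it has at most one positive entry. If it has none we call it a *packing* type. If it has one, we divide by that entry. Setting aside the packing constraints, a model with Leontief types and finite bounds takes the form:

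$$\mathbf{M2}:\qquad x_i\ge p_1x_{j_1}+\dots+p_rx_{j_r}+\beta\quad\text{for each constraint},$$

$$l\le x\le u,\qquad x_j\in\mathbb Z\ \ (j\in J_1).$$

The positive numbers $p_1,\dots,p_r$ are the *gains* of the type.

The solution set of **M2** is compact and closed under the componentwise minimum. If non-empty it therefore has a least element $x^*$ (compare Cottle and Veinott [7]). To *solve* **M2** is to find $x^*$ or show infeasibility. The packing constraints can be met if and only if $x^*$ meets them. Also $x^*$ minimises every objective with non-negative coefficients, such as the objective in Williams' normal form.

Consider the following conditions on $F$. A *power* of $q$ means $q^d$ with $d\in\mathbb Z$.

- **(A)** All types are Leontief, and the gains of each type sum to at most 1.
- **(B)** All types are Leontief, and every gain is at least 1.
- **(C)** All types are Leontief, each with at most one gain. There is an integer $q\ge2$ such that, whenever a product of gains (repetition allowed) equals 1, every factor is a power of $q$.
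- **(D)** All types have two entries. There is an integer $q\ge2$ such that every ratio $|a_1/a_2|$ is a power of $q$.

**Our result (Theorem 11) is that $\mathbf{M1}(F)$ is solvable in polynomial time if $F$ or $-F$ satisfies one of these conditions. Otherwise it is NP-complete, even for pure models.**

For example, the single type $3x-2y-2z\ge b$ gives an NP-complete problem. Each of $2x-y-z\ge b$ and $x-y-z\ge b$ gives a polynomial one. The classification concerns feasibility. We do not classify optimisation with arbitrary objectives, and our hard instances are not required to be cones.

The model for such a result is Schaefer's dichotomy for Boolean constraints [17]. Over the integers, Jonsson and Lööw [13] classify various families of linear constraints. Bodirsky, Martin and Mottet [4] classify the constraints definable from the order. Kimura and Makino [14] classify integer systems by sign pattern. Leontief and two-variable systems fall in their intermediate class, which is solvable in pseudo-polynomial time but is NP-complete by Lagarias [15]. Most of our work lies inside that class.

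Polynomial algorithms are known for the unit-coefficient versions of (B) and (D), due to Chandrasekaran and Subramani [5] and Jaffar et al. [12]. Certain square pure systems of kind (A) arise in chip-firing, where they were placed in NP ∩ coNP by Hujter, Kiss and Tóthmérész [11]. Case (D) includes integer systems built from $x\le y$, $x=y+1$ and $x=2y$, whose complexity we believe was open (see the survey [2]).

We use three results from the literature.

**(R1)** An LP can be solved in polynomial time and its optimal value has polynomial length. A feasible MILP has a solution of polynomial length [6]. Hence **M1** is in NP, and absent bounds can be replaced by finite ones.

**(R2)** (Baker [1, Theorem 3.1].) For fixed positive rationals $\gamma_1,\dots,\gamma_s$ there is a constant $c$ with the following property. If $\lambda=\prod\gamma_i^{k_i}\ne1$, where the $k_i$ are integers with $|k_i|\le N$ and $N\ge2$, then $|\lambda-1|\ge N^{-c}$.

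**(R3)** Feasibility of a system of constraints $z\ge\min(x,y)+c$, in real variables with binary rational constants, can be decided in polynomial time. This problem is polynomially equivalent to mean-payoff games (Möhring, Skutella and Stork [16]; see also [3]). A strongly polynomial algorithm for those games is given in the 2026 preprint [8], which credits an earlier such bound to OpenAI.

Only case (C) uses (R2), and only case (A) uses (R3).

## 2 Raising the Lower Bounds

Write $\lceil t\rceil_j$ for $\lceil t\rceil$ if $j\in J_1$, and for $t$ if $j\in J_2$. In Theorems 1 to 7 the coefficients are part of the input. Case (B) needs only a variant of the Bellman–Ford argument.

**Theorem 1** *If every gain is at least 1, then* **M2** *can be solved in polynomial time.*

**Proof.** Put $x^0_j=\lceil l_j\rceil_j$. Let $x^t_i$ be the maximum of $x_i^{t-1}$ and the numbers $\lceil\rho(x^{t-1})\rceil_i$, taken over the constraints $x_i\ge\rho(x)$. Suppose that **M2** is feasible. Then $x^t\le x^*$ for all $t$.

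If a variable increases at step $t\ge2$, then a variable on the right of the constraint responsible increased at step $t-1$. So an increase at step $T$ gives a chain $i_1,\dots,i_T$ in which $i_t$ increases at step $t$, through a constraint containing $i_{t-1}$ when $t\ge2$.

Put $d_t=x^*_{i_t}-x^t_{i_t}$. As the gains are at least 1, we have $d_t\ge d_{t-1}$ if $i_t\in J_2$, and $d_t\ge\lfloor d_{t-1}\rfloor$ if $i_t\in J_1$. On the other hand, $i_s=i_t$ with $s<t$ implies $d_t<d_s$. Hence no integer variable is repeated in the chain, and no real variable is repeated without an integer variable in between. Thus $T<(n+1)^2$.

The iteration therefore reaches $x^*$ within $(n+1)^2$ steps. If it has not produced a solution by then, or exceeds $u$, the model is infeasible. Each step adds only polynomially many digits to a common denominator. ∎

For case (C) we first identify a situation in which projection needs no disjunction, because the correction terms of [19] are constants.

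**Theorem 2** *Let $G_1\supseteq G_2\supseteq\dots\supseteq G_N$, each $G_j$ being $\mathbb R$ or $g_j\mathbb Z$ with $g_j$ a positive rational. Consider constraints $X_j\ge X_i+d$ with finite bounds and $X_j\in G_j$. The least solution can be found, or infeasibility shown, in polynomial time.*

**Proof.** Write the bounds as differences from $X_0=0$. Every $X_j-X_1$ lies in $G_1$. So in the constraints $X_1\ge X_i+d_i$ and $X_j\ge X_1+d'_j$ we may round the constants up to $G_1$. These constraints then imply

$$X_j\ge X_i+d_i+d'_j\quad\text{for all } i,j.$$

Conversely, if the latter hold, then $X_1=\max_i(X_i+d_i)$ lies in $G_1$ and is the least feasible value. It is non-decreasing in the other variables.

Eliminate $X_1,X_2,\dots$ in turn. Keep only the strongest constraint for each ordered pair, and treat a constraint with $i=j$ as a test. Back substitution gives the least solution. One common denominator serves throughout, and the numbers gain a bounded number of digits at each elimination. ∎

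**Theorem 3** *Suppose that every constraint of* **M2** *has a single gain. Let an integer $q\ge2$ and a rational $0<\varepsilon\le1$ be given such that:*

*(a) if a product of gains equals 1, then every factor is a power of $q$;*

*(b) a product of at most $n$ gains either equals 1 or differs from 1 by at least $\varepsilon$.*

*Then* **M2** *can be solved in time polynomial in the length of the data and $1/\varepsilon$.*

**Proof.** Regard $x_j\ge\gamma x_i+\beta$ as an arc from $i$ to $j$, carrying the map $t\mapsto\lceil\gamma t+\beta\rceil_j$. A walk $W$ carries the composite map $f_W$, and its gain is the product of the gains of its arcs. If $W$ runs from $i$ to $j$, every solution satisfies $x_j\ge f_W(x_i)$.

*(i) Blocks.* Call an arc *regular* if its gain is a power of $q$. Call a walk *balanced* if each closed subwalk has gain 1. In a balanced walk the cumulative gain depends only on the variable reached. So every subwalk has the same gain as a path of fewer than $n$ arcs.

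A *block* is a single arc, or a balanced walk of regular arcs. By (a), an irregular arc in a balanced walk leads to a variable not visited before. Hence a balanced walk consists of at most $2n-1$ blocks.

Let $V$ be a block of gain $\mu$. Among its arcs with an integer variable at the head, take the largest gain from that head to the end of $V$. Call it $h$, with $h=0$ if there is no such arc. We claim that

$$|f_V(t)-f_V(t')-\mu(t-t')|\le h\quad\text{for all real }t,t'.\tag{1}$$

This is clear for a single arc, or if $h=0$. Otherwise all gains in $V$ are powers of $q$. Increasing the input by $h/\mu$ then increases the argument of each rounding by a power of $q$ which is at least 1, and so by an integer. Thus $f_V(t+h/\mu)=f_V(t)+h$. Since $f_V$ is non-decreasing, (1) follows.

*(ii) The algorithm.* Find the least solution $\bar x$ of the LP relaxation and put $y^0_j=\lceil\bar x_j\rceil_j$. Let $K$ be $n$ times the largest $|d|$ for which $q^d$ is a gain ($K=0$ if there is none). A *round* takes $y^\tau$ to $y^{\tau+1}$ as follows.

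Make copies $x_{j,k}$ of each variable for $|k|\le K$. They are integer if $j\in J_1$, and have bounds $y^\tau_j\le x_{j,k}\le u_j$. For each regular arc $x_j\ge q^dx_i+\beta$ impose

$$x_{j,k+d}\ge q^dx_{i,k}+\beta$$

whenever both copies exist. In the variables $q^{-k}x_{j,k}$ these are difference constraints, and the groups $q^{-k}\mathbb Z$ and $\mathbb R$ are nested. Find the least solution by Theorem 2. Let $y_j^{\tau+1}$ be the maximum of all the $x_{j,k}$, and of $\lceil\gamma y^\tau_i+\beta\rceil_j$ over all arcs into $j$.

We stop with infeasibility if one of these systems has no solution or if $u$ is exceeded. Each round adds polynomially many digits to a common denominator.

From now on suppose that **M2** is feasible. Setting $x_{j,k}=x_j^*$ solves the copied system, so $y^\tau\le y^{\tau+1}\le x^*$. A balanced regular walk from $i$ can be followed among the copies, starting at $x_{i,0}$. Hence

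$$y_j^{\tau+1}\ge f_V(y_i^\tau)\quad\text{for every block $V$ from $i$ to $j$}.\tag{2}$$

Put $E=2n+1$, take $R\ge2$ at least as large as every $u_j-l_j$, and let

$$\tau_0=E\lceil(\ln R)/\varepsilon\rceil,\qquad y=y^{\tau_0}.$$

We show that polynomially many further rounds reach $x^*$.

*(iii) A walk which produces $x_j^*$.* For the analysis only, start from $y$ and repeatedly raise the head of a violated arc to the value which that arc requires. Tracing any value back gives a walk which starts with some value $y_i$. Its values lie between the corresponding components of $y$ and $x^*$. They increase strictly at each return to a variable.

Every closed subwalk contains an integer variable. Otherwise its map $f$ is affine, with $f(\bar x_i)\le\bar x_i$ and $f(x_i^*)\le x_i^*$, and cannot increase any value between these two.

These walks therefore have bounded length, so only finitely many values can arise. The process stops at a solution, which must be $x^*$. Fix $j$ and a walk of this kind ending with the value $x_j^*$. Let $v_r$ and $g_r$ be the value and the cumulative gain at position $r$.

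Cut off shortest unbalanced initial pieces of the walk, one after another, until a balanced piece remains. Every piece has at most $2n$ blocks. Every unbalanced piece ends with a closed subwalk of gain $\lambda\ne1$, which we call its *loop*. By (i), $\lambda$ is a product of at most $n$ gains, so $|\lambda-1|\ge\varepsilon$.

*(iv) Each loop uses one of few values.* Let a loop run from position $s$ to position $t$. Among the positions in $(s,t]$ holding an integer variable, choose $c$ with $g_c$ least. Let $i$ be its variable and put $v=v_c$. Let $f$ be the map of the loop restarted at $c$, running from $c$ to $t$ and then from $s$ to $c$. This walk has at most $E$ blocks. Since $v_t>v_s$,

$$f(v)\ge v,\qquad\text{while}\qquad f(x_i^*)\le x_i^*.\tag{3}$$

For an integer position $r\in(s,t]$, the gain from $r$ to the end of the restarted loop is $g_c/g_r\le1$ if $r\le c$, and $\lambda g_c/g_r\le\lambda$ if $r>c$. Applying (1) to each block gives, for all real $w,w'$,

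$$|f(w)-f(w')-\lambda(w-w')|\le E\max(1,\lambda).\tag{4}$$

If $\lambda>1$, then (3) and (4) give $(\lambda-1)(x_i^*-v)\le E\lambda$. Hence

$$x_i^*-2E/\varepsilon\le v\le x_i^*.\tag{5}$$

If $\lambda<1$, then $v-f(w)\le(1-\varepsilon)(v-w)+E$ for all $w\le v$. By (2), $y_i^{\tau+E}\ge f(y_i^\tau)$ for every $\tau\ge0$. So the shortfall $e_\tau=\max(0,v-y_i^\tau)$ satisfies $e_{\tau+E}\le(1-\varepsilon)e_\tau+E$, with $e_0\le R$. Thus $e_{\tau_0}\le1+E/\varepsilon$, and

$$y_i\le v\le y_i+2E/\varepsilon.\tag{6}$$

*(v) Counting.* Different loops give different positions $c$, and hence different pairs $(i,v)$. As $v$ is an integer, (5) and (6) allow at most $6nE/\varepsilon$ pairs. The walk therefore has at most

$$\tau_1=2n\left(\lceil6nE/\varepsilon\rceil+1\right)$$

blocks. By (2), $y^{\tau_0+\tau_1}=x^*$. If this vector is not a solution, the model is infeasible. ∎

Other sign patterns are handled by doubling the variables, as in Hochbaum et al. [10].

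**Theorem 4** *Suppose that every constraint of a MILP, apart from bounds, has two terms, and that each ratio $|a_1/a_2|$ is a power of a given integer $q\ge2$. Then feasibility can be decided in polynomial time.*

**Proof.** Take the bounds to be finite, and let $[l',u']$ be a sub-box. Introduce variables $y_j^+\in[l_j',u_j']$ and $y_j^-\in[-u_j',-l_j']$, integer if $j\in J_1$, with the packing constraints $y_j^++y_j^-\le0$. Replace each constraint $c\,\sigma x_i+c'\sigma'x_j\ge b$, where $c,c'>0$ and $\sigma,\sigma'$ are signs, by

$$c\,y_i^{\sigma}-c'y_j^{-\sigma'}\ge b,\qquad c'y_j^{\sigma'}-c\,y_i^{-\sigma}\ge b.\tag{7}$$

Theorem 3 decides this doubled system, with $\varepsilon=1/2$. Suppose that the MILP is feasible. We claim that it has a solution in $[l',u']$ if and only if the doubled system is feasible.

(i) ⇒ Take $y^+=x$ and $y^-=-x$.

(ii) ⇐ Take any solution $x$ and move each $x_j$ to the nearest point of $[y_j^+,-y_j^-]$. This preserves integrality. A constraint still holds if neither term decreases. If $\sigma x_i$ decreases, it becomes $-y_i^{-\sigma}$, while the new $\sigma'x_j$ is at least $y_j^{\sigma'}$. So the constraint holds by (7). The other term is treated in the same way.

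We may therefore fix the integer variables in turn by bisection, and finish with an LP. If this does not produce a solution, the MILP is infeasible. ∎

## 3 Eliminating the Integrality Conditions

We now treat case (A). A *circuit* is a straight-line computation using only $\min$, $\max$ and the addition of rational constants. The function $\Phi$ which it computes is non-decreasing, and $\Phi(x+t\mathbf1)=\Phi(x)+t$.

A constraint $z\ge\Phi(x)$ can be written in the form required by (R3). Give each operation a new variable, and require it to be at least the result of that operation. A maximum gives two difference constraints.

Bodirsky and Mamino [3] express an average by infinitely many constraints of this kind. We need a short finite version.

**Theorem 5** *Let $R\ge1$, let $0<\eta<1$, and let $\delta=2^{-s}$ with $s$ a positive integer. In time polynomial in $s$ and the length of the data, we can construct circuits with the following values on all inputs which differ pairwise by at most $R$.*

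*(i) A value between $\sum p_jx_j-\eta$ and $\sum p_jx_j$, for given rationals $p_j\ge0$ with sum 1.*

*(ii) The value $y+\sigma(x-y)$, where $\sigma(t)=\delta\lfloor t\rfloor+\min(t-\lfloor t\rfloor,\delta)$.*

**Proof.** For $h>0$ we first compute

$$m_h(x,y)=\tfrac12\left(x+y+\operatorname{dist}(x-y,h\mathbb Z)\right).$$

Choose the least $N\ge0$ with $2^Nh\ge R$. For $k=N-1,\dots,0$ replace $(x,y)$ by

$$\left(\max(x,y)-2^{k-1}h,\ \min(x,y)+2^{k-1}h\right).$$

This preserves the sum and replaces $d=|x-y|$ by $|d-2^kh|$. So it preserves $\operatorname{dist}(d,h\mathbb Z)$, and improves the bound $d\le2^{k+1}h$ to $d\le2^kh$. At the end $d\le h$, and the required value is $\min\{\max(x,y),\ \min(x,y)+h/2\}$.

The value $m_h(x,y)$ lies between $x$ and $y$. These circuits can therefore be composed without leaving the range $R$.

(i) A weighted average is a nest of two-term averages $\theta x+(1-\theta)y$ with $0<\theta<1$. Truncate $\theta$ to $M$ binary digits, causing an error of at most $2^{-M}R$. To obtain the truncated average, start from $y$ and read the digits from last to first. Take the midpoint with $x$ for a digit 1, and with $y$ for a digit 0.

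Replacing a midpoint by $m_h$ causes an error of at most $h/4$. No operation enlarges earlier errors. Choose $M$ and $h$ so that the total error is at most $\eta/2$, and subtract $\eta/2$.

(ii) For an integer $k$ and $0\le t\le h$,

$$m_h(y+kh+t,\,y)=y+kh/2+\min(t,h/2).$$

Hence replacing $x$ by $m_h(x,y)$ for $h=1,\frac12,\dots,2\delta$ in turn gives $y+\sigma(x-y)$. ∎

The staircase $\sigma$ lets us replace integer variables by real ones.

**Theorem 6** *Let $P$ be a set of real vectors, closed under the componentwise minimum and under adding real multiples of $\mathbf1$. Let $J$ be a non-empty set of coordinates, and take $\delta$ and $\sigma$ as above with $\delta\le1/|J|$. Then $P$ has a point which is integer on $J$ if and only if there are real numbers $z_i$ and vectors $w^i\in\delta P$ $(i\in J)$ such that*

$$w^i_i\le z_i,\qquad w^i_j\ge z_i+\sigma(z_j-z_i)\qquad(i,j\in J).\tag{8}$$

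**Proof.** (i) ⇒ Given such a point $x$, take $z_i=x_i$ and $w^i=\delta x+(1-\delta)x_i\mathbf1$. Then (8) holds because $\sigma(k)=\delta k$ for integers $k$.

(ii) ⇐ The fractional parts of the $z_i$, placed on a circle of length 1, leave a gap of length at least $\delta$. Adding one constant to all the $z_i$ and $w^i_j$, we may suppose that these fractional parts lie in $[0,1-\delta]$.

Put $k_i=\lfloor z_i\rfloor$. Then $z_j-z_i\ge k_j-k_i-1+\delta$. As $\sigma$ is non-decreasing, $\sigma(z_j-z_i)\ge\delta(k_j-k_i)$. The vector

$$v^i=(w^i-z_i\mathbf1)/\delta+k_i\mathbf1$$

lies in $P$. By (8), $v^i_j\ge k_j$ for all $j\in J$, with equality for $j=i$. So $\min_iv^i$ lies in $P$ and equals $k_j$ at each $j\in J$. ∎

**Theorem 7** *If the gains in each constraint sum to at most 1, then feasibility of* **M2** *reduces in polynomial time to the problem in (R3). Hence, by (R3),* **M2** *can be solved in polynomial time.*

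**Proof.** Introduce an integer variable $x_0$ and put $J=J_1\cup\{0\}$. Add $(1-\sum p_r)x_0$ to the right of each constraint. Write the bounds as $x_j\ge x_0+l_j$ and $x_0\ge x_j-u_j$. Every constraint now says that a variable is at least a weighted average plus a constant.

These constraints define a polyhedron $P_0$, and **M2** is feasible exactly when $P_0$ has a point which is integer on $J$. Choose $R\ge1$ of polynomial length such that $|x_j-x_k|\le R$ throughout $P_0$.

Fix $x_0=0$ and fix the other integer variables in $[-R,R]$. The least non-negative amount by which all constraints must be relaxed to become feasible is the value of an LP of polynomial length. By (R1) we can choose $0<\eta<1$ in advance, of polynomial length, so that this amount is always either 0 or greater than $\eta$.

Replace each average by the circuit of Theorem 5(i), and impose $|x_j-x_k|\le R$ explicitly. The resulting set $P$ contains $P_0$, and its points violate the constraints of $P_0$ by at most $\eta$. So $P$ has a point which is integer on $J$ if and only if $P_0$ has one.

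Theorem 6 applies to $P$, with $\delta$ the largest power of 2 not exceeding $1/(n+1)$. The set $\delta P$ is described by the same circuits, with all constants multiplied by $\delta$. We may add $|z_i-z_j|\le R$, since the point constructed in part (i) of that proof satisfies it. Theorem 5(ii) then expresses (8) by circuits. This is the required reduction.

The integer components of $x^*$ are found by bisection on their upper bounds. An LP gives the others. ∎

In particular, Theorem 7 solves a MILP over a cone whose matrix has one positive entry in each row and non-negative row sums, provided that the objective is non-negative and an optimum exists. The time is polynomial however large the determinant.

The games cannot be avoided, even for the single type $(2,-1,-1)$. Take integers with $|x-z|,|y-z|<2^N$, and impose $w_0=x$ and $2w_{k+1}\ge w_k+z$. The least integer $w_N$ is $z+1$ if $x>z$, and $z$ otherwise. Define $w'_N$ from $y$ in the same way. Then $2z\ge w_N+w_N'-1$ expresses $z\ge\min(x,y)$.

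## 4 Projection and the Hard Cases

In this section all variables are integer. A type is *derivable* from $F$ if it can be obtained by finitely many of the following operations:

- reordering the entries, or multiplying them by a positive number;
- deleting an entry;
- replacing two entries of the same sign by their sum;
- passing from $(a,c)$ and $(a',-c')$, where $c,c'>0$, to $(c'a,\,ca')$.

The last operation is the elimination of a *real* variable. For an integer variable it gives only a relaxation, as [19] emphasises. However, a bounded number of translates of the true projection recovers the inequality exactly.

**Theorem 8** *If $F'$ is a fixed finite set of types derivable from $F$, then the pure problem* $\mathbf{M1}(F')$ *reduces in polynomial time to the pure problem* $\mathbf{M1}(F)$.

**Proof.** It suffices to treat one operation. An entry is deleted by using a variable fixed at 0. Two entries are added by repeating a variable.

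For elimination take integer coefficients, and put $d=(c'a,ca')$ and $w=(x,x')\in\mathbb Z^m$. Let

$$T=\{w:\ \exists y\in\mathbb Z\ \ \ a\cdot x+cy\ge0,\ \ a'\cdot x'-c'y\ge0\}.$$

The permitted interval for $y$ has signed length $d\cdot w/cc'$. So $T$ contains all integer points with $d\cdot w\ge cc'$, and none with $d\cdot w<0$. It is invariant under the lattice $L=\{t\in cc'\mathbb Z^m:d\cdot t=0\}$, since such a translation moves both ends of the interval by the same integer.

Choose an integer point $w^0\notin T$ with $d\cdot w^0$ greatest. For an integer point $v$ put $T_v=T+v-w^0$. This set is expressed by one new variable and two constraints of the original types. It has three properties:

- it contains every integer $w$ with $d\cdot w>d\cdot v$;
- it excludes $v+L$;
- it excludes every $w$ with $d\cdot w\le d\cdot v-cc'$.

Given $b$, let $b'$ be the largest value below $b$ which $d\cdot w$ takes on $\mathbb Z^m$. Choose one $v$ from each class modulo $L$ with $b'-cc'\le d\cdot v\le b'$. By the three properties, the intersection of these $T_v$ is exactly $\{w\in\mathbb Z^m:d\cdot w\ge b\}$.

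There are at most $(cc'+1)(cc')^m$ classes. Their representatives are obtained by translating a fixed list by any integer point with $d\cdot w=b'$. ∎

**Theorem 9** *Let $Q>1$ be a fixed rational which is not an integer. Then pure models with constraints $y\ge Qx+\beta$ and $y\ge x/Q+\beta$ are NP-hard.*

**Proof.** Write $Q=r/s$ in lowest terms, so that $s\ge2$. Call a map on $\mathbb Z$ *elementary* if it is $\lceil Qx+\beta\rceil$ or $\lceil x/Q+\beta\rceil$. These maps are non-decreasing. So if $h$ is a composition of them, the condition $N\ge h(N)$ is expressed by a cycle of permitted constraints through new variables.

Put

$$\varphi(x)=\lceil Qx\rceil,\qquad\psi(y)=\lceil(y-1+1/s)/Q\rceil.$$

Then $\varphi$ is strictly increasing, and $\psi(y)$ is the least $x$ with $\varphi(x)\ge y$. Hence

$$\psi(\varphi(x)+e)=x+e\qquad(e=0,1).\tag{9}$$

Writing $[\,\cdot\,]$ for the indicator of a condition, we also have

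$$\lceil\varphi(x)/Q\rceil=x+[s\nmid x],\qquad\psi(\lceil Qx+1/s\rceil)=x+[s\mid x].\tag{10}$$

We reduce from 3-SAT with Boolean variables $X_0,\dots,X_{m-1}$. An integer $N$ encodes the assignment in which $X_k$ is true when $s$ divides the iterate $\varphi^k(N)$.

Every assignment is encoded. Indeed, adding $ts^k$ to $N$ leaves $\varphi^i(N)$ unchanged modulo $s$ for $i<k$, and adds $tr^k$ to $\varphi^k(N)$. So the truth values can be chosen in turn. (This is the argument of Terras [18] for the $3x+1$ map.)

For a literal on $X_k$, apply $\varphi^k$, then the appropriate map in (10), then $\psi^k$. By (9) the result is

$$g(x)=x+[\text{the literal is false in the assignment encoded by }x].$$

For a clause whose literals have maps $g_1,g_2,g_3$, put

$$h(N)=g_3\big(g_2(g_1(N)-1)-1\big).$$

Each subtraction can be absorbed into a constant $\beta$, so $h$ is a composition of $O(m)$ elementary maps.

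Now $h-1$ is the composition of the three maps $g_i-1$, none of which increases its argument. If all three literals are false at $N$, each map fixes $N$, so $h(N)=N+1$. Otherwise the first true literal lowers the argument, so $h(N)\le N$. Imposing $N\ge h(N)$ for every clause completes the reduction. ∎

**Theorem 10** *Suppose that all types in $F$ are Leontief, some gain is less than 1, some type has gains summing to more than 1, and some type has at least two gains. Then the pure problem* $\mathbf{M1}(F)$ *is NP-hard.*

**Proof.** Let $S$ be the set of $\lambda>0$ for which $(1,-\lambda)$ is derivable. It contains numbers $\alpha<1<\gamma$. Some type $(1,-p_1,-p_2)$ is also derivable. By elimination, $S$ is closed under products and under $(\lambda,\mu)\mapsto p_1\lambda+p_2\mu$.

*(i) $S$ is dense in $(0,\infty)$.* Its closure $\bar S$ contains 0 and is closed under the same operations. Every interval $[t/\gamma,t]$ with $t>0$ contains some $\alpha^i\gamma^j\in S$. Let $\theta\le1$ be the largest number such that $\bar S$ meets $[\theta t,t]$ for every $t>0$.

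Given $t$, choose $\lambda\in S$ with $t/\gamma\le p_1\lambda\le t$. Then choose $\mu\in\bar S$ with

$$\theta(t-p_1\lambda)\le p_2\mu\le t-p_1\lambda.$$

The element $p_1\lambda+p_2\mu$ of $\bar S$ falls short of $t$ by at most $(1-\theta)(1-1/\gamma)t$. So $1-\theta\le(1-\theta)(1-1/\gamma)$, and $\theta=1$.

*(ii) Finitely many types suffice.* Fix $p=p_2\alpha^k\le1/100$. By density there is a finite set $H\subset p_1S$ such that every $\lambda\in[\frac12,2]$ can be written as

$$\lambda=\tau+p\lambda',\qquad\tau\in H,\quad\lambda'\in[\tfrac12,2].$$

The types $(1,-\tau,-p)$ with $\tau\in H$ are derivable. By Theorem 8 we may use them.

*(iii) The reduction.* Take an instance from Theorem 9 with $Q=3/2$. By (R1) we may bound its variables by $|x|\le R$, with $R$ of polynomial length. Consider a constraint $y\ge\lambda_0x+\beta$, where $\lambda_0\in\{\frac32,\frac23\}$. As $y-\lambda_0x\in\frac16\mathbb Z$, we may round $\beta$ up to $\frac16\mathbb Z$.

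Expand $\lambda_k=\tau_k+p\lambda_{k+1}$ as in (ii), for $0\le k<M$. Replace the constraint by

$$y\ge\tau_0x+pz_1+\beta-\tfrac1{12},\qquad z_k\ge\tau_kx+pz_{k+1}\quad(1\le k<M),\qquad z_M=0.$$

For the least integer values of the $z_k$ put $e_k=z_k-\lambda_kx$. Then $|e_k|\le1+p|e_{k+1}|$ and $|e_M|\le2R$. So $|e_1|\le2$ for a suitable $M=O(\log R)$.

The new constraints can be met exactly when $y-\lambda_0x-\beta\ge pe_1-\frac1{12}$. The left side lies in $\frac16\mathbb Z$, and the right side lies strictly between $-\frac16$ and 0. This is therefore equivalent to the original constraint. ∎

## 5 The Classification

**Theorem 11** *Let $F$ be a finite set of row types.*

*(i) If $F$ or $-F$ satisfies (A), (B), (C) or (D), then* $\mathbf{M1}(F)$ *can be solved in polynomial time. In case (A) this uses (R3).*

*(ii) Otherwise* $\mathbf{M1}(F)$ *is NP-complete, even for pure models.*

**Proof.** Negating all variables exchanges $F$ and $-F$.

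(i) Take finite bounds by (R1). Cases (A), (B) and (D) follow from Theorems 7, 1 and 4. In case (C) the set of gains is fixed, so (R2) allows $\varepsilon=(n+1)^{-c}$ in Theorem 3, for a constant integer $c$. In the Leontief cases the packing constraints are tested at $x^*$.

(ii) Membership of NP follows from (R1). We use the following observation. Let $U$ be a multiplicative group of positive rationals whose elements greater than 1 are all integers. Then $U$ consists of powers of a single integer $q\ge2$. This is trivial if $U=\{1\}$. Otherwise let $q$ be the least element greater than 1. Any element, divided by a suitable power of $q$, lies in $[1,q)$ and so equals 1.

*Case 1: all types of $F$, or all types of $-F$, are Leontief.* We may suppose the former. Since (A) and (B) fail, some type has gains summing to more than 1, and some gain is less than 1. If a type has two or more gains, Theorem 10 applies.

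Otherwise consider the gains which occur in some product of gains equal to 1. Their products form a group $U$, and $(1,-\lambda)$ is derivable for each such product $\lambda$. Since (C) fails, the observation gives a non-integer $Q>1$ in $U$. Theorems 8 and 9 apply.

*Case 2: some type has two positive entries, and some type has two negative entries.* Deleting entries gives types $(1,\rho)$ and $(-1,-\nu)$ with $\rho,\nu>0$.

Suppose first that some type has three or more entries. On 0–1 variables the constraints

$$x+\rho y\ge\min(1,\rho),\qquad-x-\nu y\ge-\max(1,\nu)$$

say that $y=1-x$. A derivable type with three entries has a unique minimiser on $\{0,1\}^3$, and a suitable right-hand side excludes just that point. Together with complements this expresses every clause of three literals. So the problem is NP-hard.

Suppose finally that all types have two entries. Take any types $(1,\rho)$ and $(-1,-\nu)$ of $F$. Eliminating in the four possible ways derives the gains $\rho^{\pm1}\nu^{\pm1}$. If $(1,-\gamma)$ is a type of $F$, eliminating with $(1,\rho)$ gives $(1,\rho/\gamma)$. Hence the gain $\rho\nu/\gamma$ is derivable, and so is $1/\gamma$.

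The derivable gains therefore include the group $U$ generated by all such $\gamma$, $\rho\nu$ and $\rho/\nu$. This group contains the square of every ratio $|a_1/a_2|$.

Suppose that $U$ consisted of powers of an integer $q\ge2$. By taking square roots we could choose $q$ not to be a square. Every rational whose square is a power of $q$ is then, up to sign, a power of $q$, so (D) would hold. Hence $U$ contains a non-integer $Q>1$, and Theorems 8 and 9 apply again. ∎

## 6 A Numerical Example

The table applies Theorem 11 to some small sets.

| Row types | Gains | Complexity |
|---|---|---|
| $(2,-1,-1)$ | $\frac12,\frac12$ | polynomial (A) |
| $(1,-1,-1)$ | $1,1$ | polynomial (B) |
| $(3,-2,-2)$ | $\frac23,\frac23$ | NP-complete |
| $(1,-2),\ (2,-1),\ (1,-3)$ | $2,\frac12,3$ | polynomial (C) |
| $(1,-2),\ (2,-1),\ (1,-3),\ (3,-1)$ | $2,\frac12,3,\frac13$ | NP-complete |
| $(2,-3),\ (3,-2)$ | $\frac32,\frac23$ | NP-complete |
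| $(\pm1,\pm1),\ (\pm1,\pm2)$ | not all Leontief | polynomial (D) |

To illustrate Theorem 9 take $Q=3/2$. Here $X_0$ is true when $N$ is even, and $X_1$ is true when $\lceil3N/2\rceil$ is even. The two-literal clause $X_0\vee X_1$ becomes

$$2x_1\ge3N,\qquad3x_2\ge2x_1-3,\qquad2x_3\ge3x_2,$$

$$2x_4\ge3x_3,\qquad3x_5\ge2x_4,\qquad3N\ge2x_5-1.$$

The first five constraints give the following least values.

| $N$ | $X_0$ | $X_1$ | $x_1,\dots,x_5$ | Last constraint |
|---|---|---|---|---|
| 0 | true | true | $0,-1,-1,-1,0$ | holds |
| 1 | false | true | $2,1,2,3,2$ | holds |
| 2 | true | false | $3,1,2,3,2$ | holds |
| 3 | false | false | $5,3,5,8,6$ | fails |

The LP relaxation is feasible for every $N$.

## 7 A Geometrical Interpretation

The two-variable results can be pictured informally. Follow a walk, and rescale each variable by the gain accumulated so far. Each integer variable becomes a row of equally spaced marks on a common axis. Each constraint moves a point by a fixed distance and then up to the next mark.

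If the gains are powers of one integer, the coarse marks lie on the fine ones. Every coarse mark sees the same pattern around it, and the fine variables can be projected out without a disjunction. This is Theorem 2.

If a cycle has gain different from 1, the scale drifts. Rounding can compete with the drift only within a limited window. Baker's theorem shows that this window contains polynomially many of the coarsest marks, which gives case (C).

With gains $3/2$ and $2/3$ the scale can return exactly, although the marks are not nested. The pattern of fine marks then varies from one coarse mark to the next, through exponentially many possibilities. The correction terms which record it can hold an arbitrary truth assignment. This is Theorem 9.
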